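# Whose Backyard? The Price of Strategyproofness for Public Chores

Claude

*Autonomous unpublished manuscript*

## Abstract

In temporal voting over public chores, one of $m$ projects is selected at each timestep, and each of $n$ agents counts the selections she disapproves of. Elkind, Neoh and Teh showed that minimizing the maximum disutility is incompatible with strategyproofness. We study how well this objective can be approximated by deterministic strategyproof mechanisms without payments, when the number of timesteps is unrestricted. We prove that every such mechanism has ratio at least $n-\delta(n,m)$, where $\delta(n,m)$ is the largest minimum out-degree of an $n$-vertex digraph with no directed cycle of length at most $m$. Online mechanisms attain this bound for $m=2$, for $m=3$, and for $m\ge n$. Consequently, the optimal ratio is $\lfloor n/2\rfloor+1$ for two projects and $n$ for $m\ge n$. For three projects, it equals $\lfloor 2n/3\rfloor+1$ for all $n$ if and only if the triangle case of the Caccetta–Häggkvist conjecture holds. For every $m$, we give a mechanism with ratio at most $n-\lfloor n/(m+1)\rfloor$.

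## 1 Introduction

A town council must choose a site for a noisy event every weekend. It asks the residents which sites would disturb them on which dates, and hopes to spread the nuisance so that nobody suffers too often. Since the council cannot check the answers, it wants a procedure under which lying never helps. A long calendar seems to leave plenty of room for compromise: a resident who loses one dispute could be favored in the next.

Elkind, Neoh and Teh [2025] formalized this setting as *temporal voting over public chores*. They showed that no strategyproof mechanism always minimizes the maximum disutility (the Min-Max objective). Their Greedy Min-Sum mechanism, which picks a least-disapproved project at each timestep, is strategyproof, but loses a factor of $\Omega(n)$ for Min-Max. This leads to our question: how much better than Greedy Min-Sum can a strategyproof mechanism be?

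One approach is to give agents priority over one another. Let an arc $c\to j$ be a promise that agent $c$ is never burdened at a timestep where the burden could fall on $j$ alone. An agent with more out-neighbors is better protected. However, the promises cannot form a cycle of length at most $m$. The members of such a cycle could divide the projects among themselves, each disapproving of one part, and one of them would have to lose. We are thus led to digraphs with large out-degrees and no short cycles, which are the subject of the Caccetta–Häggkvist conjecture.

A general mechanism need not make such promises, as it sees the whole calendar and may trade one timestep against another. Our main result is that the bound suggested by priorities nevertheless holds for every deterministic strategyproof mechanism.

### 1.1 Our Contributions

Let $\rho(n,m)$ be the best Min-Max approximation ratio of a deterministic strategyproof mechanism for $n\ge2$ agents, $m\ge2$ projects and arbitrarily many timesteps. Let $\delta(n,m)$ be the largest minimum out-degree of an $n$-vertex digraph with no directed cycle of length at most $m$.

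In Section 3, we prove that
$$\rho(n,m)\ \ge\ n-\delta(n,m).$$
We assume neither anonymity, nor Pareto optimality, nor any independence between timesteps. The bound holds at every positive value of the optimum, so it survives an additive error that depends only on $n$ and $m$.

In Section 4, we construct online mechanisms that match this bound for $m\le 3$ and approach it for large $m$. With known results on digraphs, we obtain the following picture.

| Projects | Optimal deterministic ratio |
|---|---|
| $m=2$ | exactly $\lfloor n/2\rfloor+1$ |
| $m=3$ | exactly $n-\delta(n,3)$, which lies between $0.6535n$ and $\lfloor 2n/3\rfloor+1$ |
| $m\ge73$ | between $n-\frac{n}{m-72}$ and $n-\lfloor\frac{n}{m+1}\rfloor$ |
| $m\ge n$ | exactly $n$ |

In particular, Greedy Min-Sum is optimal among deterministic strategyproof mechanisms if and only if $m\ge n$. For $4\le m<n$, we do not determine the exact ratio in general.

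In Section 5, we show for comparison that the dependence on $m$ disappears under randomization. For the maximum *expected* disutility, the optimal ratio is $(n+1)/2$.

### 1.2 Related Work

**Temporal Voting.** The closest work is that of Elkind et al. [2025], whose model we use. They prove the incompatibility of Min-Max and strategyproofness in Proposition 5.6, and analyze Greedy Min-Sum in Theorem 5.2 and Proposition 6.2. Elkind et al. [2024] prove an analogous incompatibility for approval preferences. Both impossibility results concern exact optimization. We know of no earlier lower bound in this model that grows with $n$ and covers all strategyproof mechanisms. In perpetual voting [Lackner, 2020], Kozachinskiy et al. [2025] bound dissatisfaction in terms of conflicts within groups of at most $m$ agents. Such conflicts also drive our construction.

**Truthful Min-Max Optimization.** For scheduling with payments, Christodoulou et al. [2023] proved the conjecture of Nisan and Ronen [2001] that the best deterministic ratio is $n$. Leucci et al. [2018] obtained the same bound for two network problems. Anastasiadis et al. [2026] and Wang et al. [2026] proved a lower bound of $(n+1)/2$ for randomized scheduling. Koutsoupias [2014] obtained this value for one task without payments, when machines are bound by their declarations. These results use numerical costs, and lower bounds for such domains do not automatically hold for disapproval sets. From this literature we take the idea of a star-shaped instance, in which one agent loses separate disputes with many others.

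**Short Cycles in Digraphs.** Caccetta and Häggkvist [1978] conjectured that minimum out-degree $r\ge1$ forces a directed cycle of length at most $\lceil n/r\rceil$. The conjecture is open even for triangles, and we use partial results of Shen [2002] and Hladký et al. [2017]. A recent preprint [arXiv:2612.20914] connects it to a different problem in social choice, the distortion of asymmetric maximal lotteries.

**Communication Complexity.** The outcomes that an agent can bring about depend on every report except her own. This is the information pattern of number-on-the-forehead communication, and a conflict among several agents corresponds to a common element of several sets. Our proof is inspired by lower bounds for multiparty set disjointness [Chattopadhyay and Ada, 2008; Lee and Shraibman, 2009]. It uses the Cauchy–Schwarz method of Babai et al. [1992].

## 2 Preliminaries

Fix a set of *agents* $N=[n]$ and a set of *projects* $P=\{p_1,\dots,p_m\}$, where $n,m\ge2$. An *instance* $\mathcal D$ consists of a finite ordered set $T$ of *timesteps* and, for each agent $i$, a *disapproval vector* $\mathbf D_i=(D_{it})_{t\in T}$ of arbitrary subsets of $P$. We write $\mathcal D_{-i}$ for the vectors of all agents except $i$.

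An *outcome* $\mathbf o\in P^T$ gives agent $i$ the *disutility* $d_i(\mathbf o)=|\{t:o_t\in D_{it}\}|$. Put
$$\mathrm{OPT}(\mathcal D)=\min_{\mathbf o}\max_{i\in N}d_i(\mathbf o).$$

A *mechanism* $\mathcal M$ selects an outcome for each instance. There are no payments, and mechanisms are deterministic except in Section 5. The *ratio* of $\mathcal M$ is the infimum of all $r$ such that $\max_i d_i(\mathcal M(\mathcal D))\le r\cdot\mathrm{OPT}(\mathcal D)$ for every $\mathcal D$.

**Definition 2.1 (Strategyproofness).** The *menu* of agent $i$ at $\mathcal D_{-i}$ is the set of outcomes $\mathcal M(\mathcal D_{-i},\mathbf D'_i)$, over all vectors $\mathbf D'_i$. A mechanism is *strategyproof* if, for every $\mathcal D$ and $i$, the outcome $\mathcal M(\mathcal D)$ minimizes $d_i$ over this menu.

**Example 2.2.** Greedy Min-Sum, with ties broken by smallest index, has ratio exactly $n$. It minimizes the total disutility, which is therefore at most $n\cdot\mathrm{OPT}$. Conversely, take $n$ timesteps. At timestep $j<n$, agent $n$ disapproves of $p_1$ and agent $j$ of all other projects. At timestep $n$, agent $n$ disapproves of everything. All other disapproval sets are empty. Then $\mathrm{OPT}=1$, but the mechanism always selects $p_1$, giving agent $n$ disutility $n$.

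Our digraphs have no loops or parallel arcs, and two opposite arcs form a cycle of length two. We write $O(c)$ for the set of out-neighbors of $c$.

Let $r=\lfloor(n-1)/m\rfloor$. The digraph on $\mathbb Z_n$ with $O(c)=\{c+1,\dots,c+r\}$ has no cycle of length at most $m$, so
$$\delta(n,m)\ge\lfloor (n-1)/m\rfloor. \tag{1}$$
The Caccetta–Häggkvist conjecture is equivalent to equality in (1). Its *triangle case* is the case $m=3$.

Proofs that are not in the main text appear in the appendix.

## 3 A Lower Bound for Deterministic Mechanisms

This section proves our main result.

**Theorem 3.1.** *Let $\mathcal M$ be a deterministic strategyproof mechanism for $n\ge2$ agents and $m\ge2$ projects, defined for every number of timesteps. For every integer $L\ge1$, there is an instance with $\mathrm{OPT}=L$ on which $\mathcal M$ gives some agent disutility at least $(n-\delta(n,m))L$.*

We draw a sparse random instance and read a digraph off the agents' menus. A vertex of small out-degree yields a bad instance. We then show that, with positive probability, the digraph has no short cycle. The reason is that a cycle is unlikely to be present once we plant a conflict among its members, while planting one conflict barely changes the probability of the cycle.

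### 3.1 A Random Instance

Let $\mathcal Z$ be the set of directed cycles of lengths $2,\dots,m$ in the complete digraph on $N$, and let $B=|\mathcal Z|$. For $Z\in\mathcal Z$, write $|Z|$ for its length and $i\in Z$ if it visits $i$. Set
$$\theta=\frac1{4B^2}.$$
Let $\varepsilon>0$ be a small number, chosen later, such that $1/\varepsilon$ is an integer multiple of $4B^2$.

The timesteps are divided into blocks. There is a block $T_0$ of size $L$, and for each $Z\in\mathcal Z$ there is a block $T_Z$ of size $\theta\varepsilon^{-|Z|}$.

Since $|Z|\le m$, we can fix a partition of $P$ into nonempty parts $(P_{Z,i})_{i\in Z}$. An outcome *assigns* $t\in T_Z$ to $i\in Z$ if $o_t\in P_{Z,i}$. Thus, every outcome assigns $t$ to exactly one member of $Z$.

Independently for each $Z$, each $t\in T_Z$ and each $i\in Z$, declare $i$ *active* at $t$ with probability $\varepsilon$. In that case, set $D_{it}=P_{Z,i}$. All other disapproval sets, including those in $T_0$, are empty. This defines the random instance $\mathcal D$.

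A timestep $t\in T_Z$ is *contested* if all members of $Z$ are active at $t$. Denote this event by $C_t$. Each block $T_Z$ has $\theta$ contested timesteps in expectation, so
$$\Pr[\text{some timestep is contested}]\le B\theta. \tag{2}$$

### 3.2 From Menus to Digraphs

Let $t\in T_Z$ and $c\in Z$. We use the following terms.

- The timestep $t$ is *critical for $c$* if all other members of $Z$ are active at $t$. Otherwise, it is *slack for $c$*.
- If $t$ is critical for $c$, an *escape for $c$ from $t$* is an outcome in her menu at $\mathcal D_{-c}$ that does not assign $t$ to her, and that assigns to her fewer than $nL$ of her slack timesteps, counted over all blocks.
- A timestep that is critical for $c$, and from which she has no escape, is a *trap for $c$*.

For $j\ne c$, let $W_{cj}$ be the set of traps for $c$ that lie in blocks $T_Z$ such that $c\to j$ is an arc of $Z$. An agent has only one successor on each cycle, so for fixed $c$ these sets are disjoint. Define a digraph $H$ on $N$ by
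$$c\to j\quad\Longleftrightarrow\quad |W_{cj}|<L .$$

All these notions for agent $c$, including her out-neighborhood in $H$, depend on $\mathcal D_{-c}$ alone.

**Lemma 3.2.** *Suppose that $\mathcal D$ has no contested timestep. Then, for every agent $c$, there is an instance with $\mathrm{OPT}=L$ on which $\mathcal M$ gives $c$ disutility at least $(n-|O(c)|)L$.*

*Proof.* Let $J=N\setminus(O(c)\cup\{c\})$. For each $j\in J$, choose $L$ traps from $W_{cj}$. Keep $\mathcal D_{-c}$, and replace the vector of $c$ as follows. She disapproves of $P$ throughout $T_0$. At $t\in T_Z$, she disapproves of $P_{Z,c}$ if $t$ is slack for her or is a chosen trap. Her other disapproval sets are empty.

In the new instance, $c$ incurs disutility $L$ in $T_0$ under every outcome. We handle the other timesteps as follows.

- Assign each trap chosen from $W_{cj}$ to $j$. This costs each $j\in J$ exactly $L$ and affects nobody else.
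- Assign every other timestep that is critical for $c$ to $c$. This costs nothing.
- Assign each remaining timestep to an inactive member of its cycle other than $c$. Such a member exists, because the timestep is either slack for $c$, or is an uncontested timestep of a cycle that avoids $c$. This also costs nothing.

Hence $\mathrm{OPT}=L$.

The outcome of $\mathcal M$ on the new instance lies in the menu of $c$ at $\mathcal D_{-c}$. If it assigns to her at least $nL$ of her slack timesteps, her disutility is at least $nL$. Otherwise, it must assign all her traps to her, since she has no escape from any of them. Her disutility is then at least $L+|J|L=(n-|O(c)|)L$. ∎

### 3.3 Ruling Out Short Cycles

Let $E_Z$ be the event that $H$ contains every arc of $Z$. We first use strategyproofness to show that $E_Z$ is unlikely once a uniformly random timestep of $T_Z$ is made contested.

**Lemma 3.3.** *For every $Z\in\mathcal Z$,*
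$$\frac1{|T_Z|}\sum_{t\in T_Z}\Pr[E_Z\mid C_t]\ \le\ B\theta+\frac{mL\varepsilon}{\theta}+mnL\varepsilon .$$

*Proof.* For $c\in Z$, let $c^+$ be her successor on $Z$. Whenever $c$ has an escape from $t$, let $\mathbf e^{c,t}$ be the lexicographically first one. It is determined by $t$ and $\mathcal D_{-c}$.

Fix $t\in T_Z$. We claim that if $C_t$ and $E_Z$ both occur, then so does one of the following events.

1. Some timestep other than $t$, in any block, is contested.
2. For some $c\in Z$, the arc $c\to c^+$ is in $H$ and $t$ is a trap for $c$.
3. For some $c\in Z$, the escape $\mathbf e^{c,t}$ exists and assigns to $c$ one of her slack timesteps at which she is active.

Suppose that none of them occurs. The outcome $\mathcal M(\mathcal D)$ assigns $t$ to some $c\in Z$. She is active at $t$, so her disutility is positive. Since $E_Z$ occurs and event 2 does not, $\mathbf e^{c,t}$ exists.

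Under $\mathbf e^{c,t}$, agent $c$ incurs no disutility at slack timesteps, as event 3 does not occur. A critical timestep at which she is active is contested, so it equals $t$, and $\mathbf e^{c,t}$ does not assign $t$ to her. Thus $d_c(\mathbf e^{c,t})=0$. This outcome is in her menu, contradicting strategyproofness. The claim follows.

We now bound the three probabilities conditional on $C_t$. The conditioning does not affect other timesteps, so event 1 has probability at most $B\theta$.

For event 2, let $A_{c,t}$ be the event that $c\to c^+$ is in $H$ and $t$ is a trap for $c$. By the definition of $H$, in every instance fewer than $L$ of the events $(A_{c,t})_{t\in T_Z}$ occur. Hence $\sum_{t\in T_Z}\Pr[A_{c,t}]\le L$. Moreover, $A_{c,t}$ depends only on $\mathcal D_{-c}$ and implies that $t$ is critical for $c$. Therefore $\Pr[A_{c,t}\cap C_t]=\varepsilon\Pr[A_{c,t}]$, and
$$\frac1{|T_Z|}\sum_{t\in T_Z}\Pr[A_{c,t}\mid C_t]\le\frac{\varepsilon L}{|T_Z|\,\varepsilon^{|Z|}}=\frac{\varepsilon L}{\theta}.$$
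Summing over the at most $m$ members of $Z$ gives the second term.

For event 3, fix $c\in Z$ and condition further on $\mathcal D_{-c}$. This fixes $\mathbf e^{c,t}$, if it exists, and hence the fewer than $nL$ slack timesteps that it assigns to $c$. None of them is $t$, so $c$ is still active at each with probability $\varepsilon$. A union bound over these timesteps and over $c$ gives the third term. ∎

To remove the conditioning, we use the fact that each arc of $Z$ is determined without the report of its tail. The next lemma shows that an intersection of such events cannot detect a planted conflict.

**Lemma 3.4.** *Let $X_1,\dots,X_k\in\{0,1\}^h$ have mutually independent entries, each equal to $1$ with probability $\varepsilon$, where $0<h\varepsilon^k=\theta\le1/4$. Let $C_t$ be the event that $X_{1t}=\dots=X_{kt}=1$. Let $E=E_1\cap\dots\cap E_k$, where each $E_i$ is determined by $(X_j)_{j\ne i}$. Then*
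$$\Bigl|\Pr[E]-\frac1h\sum_{t=1}^h\Pr[E\mid C_t]\Bigr|\ \le\ \frac{2^k\varepsilon^{1/2^k}}{\theta}.$$

*Proof of Theorem 3.1.* Fix $Z\in\mathcal Z$ and condition on all blocks other than $T_Z$. For $c\in Z$, let $X_c$ record where $c$ is active in $T_Z$. Whether $H$ contains $c\to c^+$ does not depend on $X_c$, so Lemma 3.4 applies to $E_Z$ with $k=|Z|\le m$.

The other blocks are independent of each $C_t$ with $t\in T_Z$. Averaging over them and applying Lemma 3.3 gives
$$\Pr[E_Z]\le B\theta+\eta,\qquad\text{where}\quad \eta=\frac{mL\varepsilon}{\theta}+mnL\varepsilon+\frac{2^m\varepsilon^{1/2^m}}{\theta}.$$
Choose $\varepsilon$ so small that $B\eta<1/2$. By (2) and a union bound, the probability that some timestep is contested or some $E_Z$ occurs is at most
$$B\theta+B^2\theta+B\eta<\tfrac14+\tfrac14+\tfrac12=1 .$$
Hence there is a realization with no contested timestep in which $H$ has no cycle of length at most $m$. Some agent $c$ then has $|O(c)|\le\delta(n,m)$, and Lemma 3.2 completes the proof. ∎

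For fixed $m$, the number of timesteps can be taken polynomial in $n$ and $L$. Note also that strategyproofness was used only once, in Lemma 3.3. The theorem therefore holds under the weaker requirement that no agent with positive disutility can reduce it to zero by misreporting.

## 4 Strategyproof Mechanisms

Our mechanisms treat each timestep separately, so they are online. We describe a timestep by its *profile* $S=(S_p)_{p\in P}$, where $S_p$ is the set of agents who disapprove of $p$. A *rule* $f$ maps profiles to projects.

**Definition 4.1.** Given a digraph $H$ on $N$, project $p$ *dominates* project $q$ if $S_p\subseteq O(c)$ for some $c\in S_q$. A rule *respects $H$* if it always selects an undominated project.

**Lemma 4.2.** *Let $H$ have minimum out-degree $r$, and let $f$ be a rule that respects $H$ and is strategyproof for one timestep. Applying $f$ at every timestep gives a strategyproof mechanism with ratio at most $n-r$.*

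*Proof.* A misreport cannot help at any single timestep, so it cannot help in total.

Let $\mathbf o$ be the output, and let $\mathbf o^*$ be any outcome. If $c$ disapproves of $o_t$, then, since $o_t$ is undominated, some agent outside $O(c)$ disapproves of $o^*_t$. This agent may be $c$ herself. Therefore
$$d_c(\mathbf o)\le\sum_{j\notin O(c)}d_j(\mathbf o^*)\le(n-r)\max_j d_j(\mathbf o^*).\qquad∎$$

The same inequality holds on every prefix of the timesteps. Hence these mechanisms also meet every feasible set of temporal constraints, in the sense of Elkind et al. [2025], up to the factor $n-r$.

It is easy to find an undominated project when $H$ has no short cycles. The difficulty is to choose one in a strategyproof way, since an agent can create or destroy a domination between two other projects.

### 4.1 Two or Three Projects

Let $m\in\{2,3\}$, and let $H$ have no cycle of length at most $m$. For $m=3$, say that $p$ *leads* if the other two projects can be named $u,v$ so that there are agents $c\in S_u$ and $e\in S_v$ with
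$$e\to c,\qquad S_p\subseteq O(c),\qquad S_u\subseteq O(c)\cup O(e)\cup S_v. \tag{3}$$
For $m=2$, no project leads.

Condition (3) holds whenever $p$ dominates $u$ and $u$ dominates $v$. The terms $O(c)$ and $S_v$ in the last inclusion prevent agents who disapprove of $p$ or $v$ from manipulating this chain through their reports on $u$.

> **Priority Rule**
> 1. If some $S_p$ is empty, select the first such $p$.
> 2. Otherwise, if a project leads, select it.
> 3. Otherwise, select the first project in the order $p_1,\dots,p_m$ that dominates $p_m$ or equals $p_m$.

**Theorem 4.3.** *For $m\in\{2,3\}$ and every digraph $H$ with no cycle of length at most $m$, the Priority Rule is well defined, respects $H$, and is strategyproof. Consequently, $\rho(n,m)=n-\delta(n,m)$ for $m\in\{2,3\}$.*

Once $H$ is given, the rule runs in polynomial time.

### 4.2 Any Number of Projects

Suppose that $n>m$. Partition the agents into groups $G_1,\dots,G_{m+1}$, each of size at least $\lfloor n/(m+1)\rfloor$. Let $H$ consist of all arcs from each group to the next, where $G_1$ follows $G_{m+1}$.

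A project $p$ is *local to $G_a$* if $\varnothing\ne S_p\subseteq G_a$. An index $a\in[m+1]$ is *reachable* if there are distinct projects $u_1,\dots,u_{a-1}$ with $S_{u_b}\cap G_b\ne\varnothing$ for all $b<a$. In particular, index $1$ is always reachable. Define the *score*
$$\sigma(p)=\begin{cases} m+1+a&\text{if $p$ is local to $G_a$ and $a$ is reachable,}\\ a&\text{if $p$ is local to $G_a$ and $a$ is not reachable,}\\ 0&\text{if $p$ is not local to any group.}\end{cases}$$

> **Group Rule**
> 1. If some $S_p$ is empty, select the first such $p$.
> 2. Otherwise, select the first project of maximum score.

Reachability is a bipartite matching problem, so this rule also runs in polynomial time.

**Theorem 4.4.** *For $n>m\ge2$, the Group Rule respects $H$ and is strategyproof. Consequently, $\rho(n,m)\le n-\lfloor n/(m+1)\rfloor$ for all $n,m\ge2$.*

### 4.3 The Resulting Ratios

We use two published results on $n$-vertex digraphs. Shen [2002] proved that minimum out-degree at least $r\ge1$ forces a directed cycle of length at most $n/r+73$. Hladký et al. [2017, Theorem 1.2] proved that, in a digraph without cycles of length two, minimum out-degree at least $0.3465n$ forces a directed triangle.

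**Corollary 4.5.** *Let $n,m\ge2$.*

1. *$\rho(n,m)=n$ if and only if $m\ge n$.*
2. *$\rho(n,2)=\lfloor n/2\rfloor+1$.*
3. *$0.6535n<\rho(n,3)\le\lfloor 2n/3\rfloor+1$. The upper bound is an equality for all $n$ if and only if the triangle case of the Caccetta–Häggkvist conjecture holds.*
4. *If $m\ge73$, then $n-\frac n{m-72}\le\rho(n,m)\le n-\lfloor\frac n{m+1}\rfloor$.*

*Proof.* If $m\ge n$, a digraph with no cycle of length at most $m$ is acyclic, so $\delta(n,m)=0$. Theorem 3.1 and Example 2.2 then give $\rho(n,m)=n$. If $m<n$, Theorem 4.4 gives $\rho(n,m)\le n-1$. This proves part 1.

A digraph without cycles of length two has at most $\binom n2$ arcs, so (1) is tight for $m=2$. Part 2 now follows from Theorem 4.3. Part 3 follows from the same theorem, inequality (1), and the bound $\delta(n,3)<0.3465n$.

Finally, if $\delta(n,m)\ge1$, Shen's theorem gives $m+1\le n/\delta(n,m)+73$. Thus $\delta(n,m)\le n/(m-72)$ for $m\ge73$, and Theorems 3.1 and 4.4 give part 4. ∎

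## 5 Randomized Mechanisms

A randomized mechanism is *strategyproof in expectation* if no agent can lower her expected disutility by misreporting. Its *ex-ante ratio* is defined as in Section 2, with $\max_i\mathbb E[d_i]$ in place of the mechanism's maximum disutility. A symmetry argument settles this case, and shows that the role of short cycles is specific to deterministic mechanisms.

**Proposition 5.1.** *For all $n,m\ge2$, the best ex-ante ratio of a mechanism that is strategyproof in expectation is $(n+1)/2$.*

Thus, with two projects and odd $n$, randomization brings no improvement, even when evaluated ex ante. With $m\ge n$, it saves almost a factor of two.

## 6 Conclusion

We have shown that every deterministic strategyproof mechanism for public chores loses a factor of at least $n-\delta(n,m)$ for Min-Max, given sufficiently many timesteps. For $m\in\{2,3\}$ and for $m\ge n$, the bound is attained by deciding each timestep in isolation. In these cases, knowing the whole calendar does not improve the worst-case ratio.

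The main remaining question is whether $\rho(n,m)=n-\delta(n,m)$ for all $m$. By Lemma 4.2, it would suffice to find a strategyproof rule respecting an extremal digraph. It would also be interesting to determine how the ratio behaves when there are few timesteps.

# Appendix

## A Omitted Proofs in Section 3

### A.1 Proof of Lemma 3.4

Put
$$F(X)=\sum_{t=1}^h\Bigl(\prod_{i=1}^kX_{it}-\varepsilon^k\Bigr).$$
Since $\Pr[C_t]=\varepsilon^k=\theta/h$, we have
$$\frac1h\sum_{t=1}^h\Pr[E\mid C_t]-\Pr[E]=\frac{\mathbb E[F\,\mathbf 1_E]}{\theta}. \tag{4}$$

Take mutually independent copies $X_i^0,X_i^1$ of the vectors $X_i$. For $\omega\in\{0,1\}^k$, write $X^\omega=(X_1^{\omega_1},\dots,X_k^{\omega_k})$. Suppose that $|g_i|\le1$ and that $g_i$ does not depend on its $i$th argument. The argument of Babai et al. [1992] gives, for every real function $\Phi$,
$$\bigl|\mathbb E[\Phi\, g_1\cdots g_k]\bigr|^{2^k}\le\mathbb E\prod_{\omega\in\{0,1\}^k}\Phi(X^\omega). \tag{5}$$

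We recall the proof, which is by induction on $k$. For $k=1$, the function $g_1$ is constant and the right-hand side is $(\mathbb E\Phi)^2$. For $k>1$, the Cauchy–Schwarz inequality yields
$$\bigl(\mathbb E[\Phi g_1\cdots g_k]\bigr)^2\le\mathbb E_{X_1,\dots,X_{k-1}}\bigl(\mathbb E_{X_k}[\Phi g_1\cdots g_{k-1}]\bigr)^2=\mathbb E_{X_k^0,X_k^1}\,\mathbb E_{X_1,\dots,X_{k-1}}[\Phi' g_1'\cdots g_{k-1}'],$$
where a prime denotes the product of a function's values at $X_k^0$ and at $X_k^1$. Raise both sides to the power $2^{k-1}$. Applying Jensen's inequality to the outer expectation and the induction hypothesis to the inner one gives (5).

We apply (5) with $\Phi=F$ and $g_i=\mathbf 1_{E_i}$. Let $I_t^\omega=\prod_iX_{it}^{\omega_i}$ and $\xi_t^\omega=I_t^\omega-\varepsilon^k$. Then
$$\mathbb E\prod_\omega F(X^\omega)=\sum_{\tau:\{0,1\}^k\to[h]}\ \mathbb E\prod_\omega\xi^\omega_{\tau(\omega)}. \tag{6}$$
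Different coordinates $t$ are independent, so each summand factors over the nonempty fibers of $\tau$. A fiber of size one gives the factor $0$.

Now suppose that the fiber $A=\tau^{-1}(t)$ contains distinct elements $\alpha,\beta$. Then $I_t^\alpha I_t^\beta$ is a product of at least $k+1$ distinct independent bits. Since $|\xi_t^\omega|\le1$ for all $\omega$,
$$\Bigl|\mathbb E\prod_{\omega\in A}\xi_t^\omega\Bigr|\le\mathbb E\bigl[(I_t^\alpha+\varepsilon^k)(I_t^\beta+\varepsilon^k)\bigr]\le\varepsilon^{k+1}+3\varepsilon^{2k}\le4\varepsilon^{k+1}.$$

A partition of $\{0,1\}^k$ into $s\ge1$ parts is the fiber partition of at most $h^s$ maps $\tau$. In absolute value, these maps contribute at most
$$(4h\varepsilon^{k+1})^s=(4\theta\varepsilon)^s\le\varepsilon$$
to (6). There are at most $(2^k)^{2^k}$ partitions. Hence (5) gives $|\mathbb E[F\mathbf 1_E]|\le2^k\varepsilon^{1/2^k}$, and the lemma follows from (4). ∎

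## B Omitted Proofs in Section 4

We use the same notation for both rules. Suppose that agent $i$ has a profitable misreport. Let $S$ be the true profile and $S'$ the reported one, and let $x=f(S)$ and $y=f(S')$. The profiles differ only in which sets contain $i$, and
$$i\in S_x,\qquad i\notin S_y,\qquad S'_x\subseteq S_x,\qquad S_y\subseteq S'_y. \tag{7}$$
In particular, $x\ne y$.

Both rules select a project without disapprovals if there is one. As $i\in S_x$, no set in $S$ is empty. As $S'_y\supseteq S_y\ne\varnothing$, no set in $S'$ is empty either. Thus, step 1 is used at neither profile.

A project selected in step 1 is undominated by definition. We may therefore also disregard this step when checking that a rule respects $H$.

### B.1 Proof of Theorem 4.3

No project dominates itself, since $H$ has no loops. No two projects dominate each other, since $H$ has no cycle of length two. We call a tuple $(u,v,c,e)$ as in (3) a *witness* for $p$. Note that $p$ then dominates $u$.

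**A leading project is undominated.** Let $p$ have witness $(u,v,c,e)$, and let $g\in S_p$, so that $c\to g$. If $S_u\subseteq O(g)$, then $g\to c\to g$. If $S_v\subseteq O(g)$, then $g\to e\to c\to g$. Both are impossible.

**At most one project leads.** Let $p$ have witness $(u,v,c,e)$. Since $u$ is dominated, a second leading project must be $v$. Since $p$ is undominated, the witness for $v$ has the form $(u,p,c',e')$. Now $e'\in S_p\subseteq O(c)$, so $c\to e'\to c'$. Also,
$$c\in S_u\subseteq O(c')\cup O(e')\cup S_p .$$
The three possibilities give closed walks in $H$ of lengths three, two and one, respectively. This is a contradiction, so the rule is well defined.

**The rule respects $H$.** It remains to consider step 3. If it selects $p_m$, then no project dominates $p_m$. Suppose that it selects $q\ne p_m$. Then $q$ dominates $p_m$, so $p_m$ does not dominate $q$. A third project dominating $q$ would lead, with $u=q$ and $v=p_m$, and step 3 would not have been reached.

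**The rule is strategyproof.** Consider a profitable misreport as in (7). Since $x$ is undominated in $S$,
$$S'_y\subseteq O(c)\quad\Longrightarrow\quad c\notin S_x,\ \text{ and hence } c\ne i. \tag{8}$$

First suppose that some project leads in $S$. This project is $x$. Let $(u,v,c,e)$ be a witness for it. We have $i\in O(c)$ and $e\to c$, so $i\notin\{c,e\}$. Thus $c\in S'_u$ and $e\in S'_v$. Also, $S'_x\subseteq S_x\subseteq O(c)$. The last inclusion in (3) is unaffected by the report of $i$, because $i\in O(c)$. So $x$ leads in $S'$, and $y=x$, a contradiction.

Next suppose that some project leads in $S'$. This project is $y$. Let $(u,v,c,e)$ be a witness for it. By (8), $c\in S_u\setminus S_x$. Hence $x\ne u$, so $x=v$. By (7), we have $e\in S_x$, $S_y\subseteq O(c)$, and
$$S_u\subseteq S'_u\cup\{i\}\subseteq O(c)\cup O(e)\cup S_x .$$
So $y$ leads in $S$, and again $y=x$.

Therefore step 3 applies at both profiles. Call a project *eligible* if it dominates or equals $p_m$.

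- If $x$ dominates $p_m$ in $S$ through an agent $c$, then $i\in O(c)$, so $c\ne i$. By (7), the domination persists in $S'$.
- If $y$ dominates $p_m$ in $S'$ through an agent $c$, then $c\ne i$ by (8). By (7), the domination also holds in $S$.

Thus $x$ and $y$ are both eligible at both profiles. The rule selects the first eligible project, so $x=y$, a contradiction.

Finally, take $H$ of minimum out-degree $\delta(n,m)$. Lemma 4.2 and Theorem 3.1 give $\rho(n,m)=n-\delta(n,m)$. ∎

### B.2 Proof of Theorem 4.4

**The rule respects $H$.** Suppose that step 2 selects $q$, and that $p$ dominates $q$ through an agent $c\in S_q\cap G_a$. Then $p$ is local to the group after $G_a$, so $\sigma(q)\ge\sigma(p)>0$. Thus $q$ is local, necessarily to $G_a$. There are three cases.

- Suppose that $a$ is reachable, through projects $u_1,\dots,u_{a-1}$. None of these is $q$, since $S_q\subseteq G_a$. Appending $q$ gives $a$ distinct projects. Hence $a\le m$ and $a+1$ is reachable, so $\sigma(p)=\sigma(q)+1$.
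- If $a$ is not reachable and $a\le m$, then $\sigma(p)\ge a+1>\sigma(q)$.
- If $a$ is not reachable and $a=m+1$, then $p$ is local to $G_1$, so $\sigma(p)=m+2>\sigma(q)$.

Each case contradicts the choice of $q$.

**The rule is strategyproof.** Consider a profitable misreport as in (7), and let $\sigma,\sigma'$ be the scores at $S,S'$. As ties are broken in a fixed order, we reach a contradiction once we show that
$$\sigma'(x)\ge\sigma(x)\qquad\text{and}\qquad\sigma'(y)\le\sigma(y). \tag{9}$$
Since $\varnothing\ne S_y\subseteq S'_y$, if $y$ is local to a group in $S'$, then it is local to the same group in $S$.

If $x$ is not local in $S$, then no project is. So $\sigma(x)=\sigma(y)=\sigma'(y)=0$, and (9) holds.

Suppose instead that $x$ is local to $G_a$ in $S$. Then $i\in G_a$, and $x$ is also local to $G_a$ in $S'$, since $\varnothing\ne S'_x\subseteq S_x$. We claim that the two profiles have the same reachable indices.

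Take a list $u_1,\dots,u_{b-1}$ showing that $b$ is reachable at either profile. Project $x$ can appear only in position $a$. If $a<b$, replace $u_a$ by $x$, which keeps the projects distinct. The resulting list works at both profiles, because agents outside $G_a$ have not changed their reports. This proves the claim.

It follows that $\sigma'(x)=\sigma(x)$ and $\sigma'(y)\in\{0,\sigma(y)\}$, so (9) holds.

Lemma 4.2 now gives the stated ratio for $n>m$. For $n\le m$, the stated bound is $n$, which Greedy Min-Sum attains. ∎

## C Omitted Proofs in Section 5

### C.1 Proof of Proposition 5.1

**Upper bound.** We use random serial dictatorship. Draw a uniformly random order of the agents. At each timestep, let the agents in turn delete the remaining projects that they disapprove of, skipping any agent who would delete all of them. Select the first remaining project.

A truthful agent incurs disutility only when she disapproves of everything left by her predecessors. Her report does not affect that set, so the mechanism is strategyproof for each order.

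Let $\mathbf o^*$ be an optimal outcome, and suppose that $s$ agents disapprove of $o^*_t$. If $c$ is not among them and precedes all of them, then $o_t^*$ is still available at her turn, and she incurs no disutility at $t$. So an agent who does not disapprove of $o_t^*$ incurs disutility at $t$ with probability at most $s/(s+1)\le s/2$. Summing over timesteps,
$$\mathbb E[d_c]\le d_c(\mathbf o^*)+\frac12\sum_{j\ne c}d_j(\mathbf o^*)\le\frac{n+1}2\,\mathrm{OPT}.$$

**Lower bound.** Renaming the agents uniformly at random preserves strategyproofness in expectation and does not increase the ex-ante ratio. We may therefore assume that the mechanism is anonymous.

Draw $A_1,\dots,A_{n-1}$ independently and uniformly from the nonempty proper subsets of $P$. At timestep $j<n$, agent $j$ disapproves of $A_j$ and agent $n$ of $P\setminus A_j$. At timestep $n$, agent $n$ disapproves of $P$. All other disapproval sets are empty. Every realization has $\mathrm{OPT}=1$.

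Suppose that agent $j<n$ reports truthfully at timestep $j$ and copies agent $n$ at every other timestep. In the reported instance, exchanging the names $j$ and $n$ has the same effect as replacing $A_j$ by its complement. By anonymity, $o_j\in A_j$ then has probability exactly $1/2$, over the random sets and the mechanism's choices.

By strategyproofness in expectation, this probability is at most $1/2$ when $j$ is truthful. Agent $n$ therefore has expected disutility at least $1+(n-1)/2$ on the random instance, and hence on at least one of its realizations. ∎
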